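# A Short Proof of Statistical Undecidability in Confounded Linear, Non-Gaussian Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a faithful, linear, non-Gaussian acyclic model (LiNGAM), the observed distribution determines which observed variables are ancestors of which, even if other variables are hidden (Hoyer et al., 2008; Salehkaleybar et al., 2020). Genin (2021) showed that ancestry can also be learned in the limit, but not by any method whose error probability is controlled at every sample size. This paper gives a short, direct proof of all three statements. A single identity for the characteristic function yields both identifiability and an explicit consistent method. A single inequality between densities, in an example with one latent variable and uniform noise, yields undecidability. Apart from elementary analysis and probability, the argument uses only the one-dimensional theorems of Marcinkiewicz and Cramér. It assumes no moments, no densities, and no bound on the coefficients or on the number of latent variables.

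## 1 Introduction

Shimizu et al. [2006] discovered that non-Gaussian noise makes the direction of a linear causal relationship visible in observational data, provided that there are no hidden common causes. Hoyer et al. [2008] and Salehkaleybar et al. [2020] admitted hidden variables, and found that ancestry among the observed variables remains identified under faithfulness.

Identification concerns distributions, and one may ask what can be done with samples. A question is *decidable in the limit* if some method gives the true answer with probability tending to one. It is *statistically decidable* if this can be done while keeping the chance of a false answer below any prescribed level at all sample sizes, the method being free to suspend judgement. Genin and Mayo-Wilson [2020] proved that orientation is statistically decidable in unconfounded LiNGAMs. Genin [2021, Theorem 7.1] proved that, with confounders, ancestry is identified and decidable in the limit, but not statistically decidable.

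Genin's proof is topological, an approach pursued further by Genin and Mayo-Wilson [2024] and Boeken et al. [2026]. It reduces each model to one with as few latent variables as possible, and then studies how these reduced models lie in the weak topology. The proof given here needs neither step. We attach to a pair of observed variables a finite set of lines in the plane, and ancestry is read off from which coordinate axes are among them. A list of directions meets all these lines exactly when the characteristic function satisfies a certain product identity. That identity can be checked directly on a sample. Table 1 compares the two arguments.

Table 1: Ingredients of the Two Proofs

| Claim | Genin [2021] | This paper |
|---|---|---|
| Identified | Elimination of redundant latents; a characterization of parsimony; the uniqueness theorem of Kagan et al. [1973] | The product identity (Lemma 4.1) |
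| Decidable in the limit | The above; a closure lemma of Kagan et al.; two openness theorems; the criterion of Dembo and Peres [1994] | The same identity and Markov's inequality |
| Not decidable | Two latents and a Gaussian rotation; a topological necessary condition | One latent and a density bound |

The two classical theorems that we cite are already at work in the earlier proof: Cramér's in the elimination of latents, and Marcinkiewicz's inside the uniqueness theorem.

Several ideas are borrowed. Reading ancestry from zeros of the mixing matrix follows Salehkaleybar et al. [2020] and Genin [2021]. The differencing in Lemma 4.1 is the device of Darmois [1953], Skitovich [1954] and Kagan et al. [1973], of which Forré [2026] gives a recent account. Related differential identities appear for ridge functions in Diaconis and Shahshahani [1984], and for source separation in Taleb [2001] and Comon and Rajih [2006]. Accepting the first hypothesis that fits within a shrinking tolerance is an old strategy [Cover, 1973; Dembo and Peres, 1994], and our preference for short lists corresponds to Genin's parsimony. Schkoda et al. [2024] and Chen et al. [2025] also search through increasing numbers of latents, using higher cumulants, which need not exist in the present setting. The contribution here is to put the difference equation in a product form that can be estimated without further assumptions, and to give a simpler counterexample.

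## 2 Technical Preliminaries

We adopt the success criteria of Genin [2021]. Each model $M$ in a class $\mathcal M$ determines a distribution $P_M$ on $\mathbb R^p$, and $P_M^n$ is the law of $n$ independent observations. A **question** $\mathfrak Q$ is a countable family of disjoint subsets of $\mathcal M$, its **answers**. The answer containing $M$ is written $\mathfrak Q(M)$. The question is **identified** if models in different answers have different distributions.

A **method** is a sequence of measurable maps $\lambda_n:(\mathbb R^p)^n\to\mathfrak Q\cup\{\mathcal M\}$ such that the preimage of each output has a Lebesgue-null boundary. The output $\mathcal M$ expresses suspension of judgement. The method is **consistent** if $P_M^n(\lambda_n=\mathfrak Q(M))\to1$ for each $M\in\bigcup\mathfrak Q$. A consistent method is an **$\alpha$-decision procedure** if also $P_M^n(M\notin\lambda_n)\le\alpha$ for all such $M$ and all $n$. A question is **decidable in the limit** if it has a consistent method, and **statistically decidable** if it has an $\alpha$-decision procedure for every $\alpha>0$.

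As usual, constants count as Gaussian. (Otherwise $X_1=X_2$ could be oriented either way, and identification would fail.) We use the following two facts about real random variables. Proofs of both can be found in Forré [2026, Theorems 3.17 and 3.20].

**Theorem 2.1** (Marcinkiewicz [1939]; see Kagan et al. [1973, Lemma 1.4.2]). *A random variable whose characteristic function equals the exponential of a polynomial in a neighborhood of zero is Gaussian.*

**Theorem 2.2** (Cramér [1936]). *If a finite sum of independent random variables is Gaussian, then so is each summand.*

## 3 Acyclic Linear Causal Models

Fix $p\ge2$. A **LiNGAM** is a system $\mathbf X=A\mathbf X+\mathbf e$ in some finite number $d\ge p$ of variables. The noise terms $e_1,\dots,e_d$ are independent and non-Gaussian, and the graph with an edge $k\to l$ whenever $A_{lk}\ne0$ is acyclic. We number the variables so that $X_1,\dots,X_p$ are the observed ones, and $P_M$ is their joint law. The numbering need not follow the causal order.

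Write $k\rightsquigarrow l$, and call $k$ an **ancestor** of $l$, if $k=l$ or a directed path leads from $k$ to $l$. We have $\mathbf X=B\mathbf e$, where $B=(I-A)^{-1}=I+A+\dots+A^{d-1}$. Hence $B_{kk}=1$, and $B_{lk}=0$ unless $k\rightsquigarrow l$. The model is **faithful** if

$$B_{lk}\neq0\iff k\rightsquigarrow l. \tag{1}$$

Fix $c\in(1,\infty]$, and let $\mathcal M$ be the class of faithful LiNGAMs with all $|B_{lk}|<c$. Genin takes $c$ finite; for $c\le1$ the class would be empty. For distinct observed indices $i,j$, the class splits into $\mathcal M^{i\rightsquigarrow j}$, $\mathcal M^{j\rightsquigarrow i}$ and $\mathcal M^{i\circ j}$, the last consisting of the models in which neither index is an ancestor of the other. By relabelling, we may take $(i,j)=(1,2)$.

Put $b_k=(B_{1k},B_{2k})$, so that $(X_1,X_2)=\sum_k b_ke_k$. The **lines** of $M$ are the members of the finite, nonempty set

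$$\Lambda(M)=\{b_k^\perp: b_k\ne0\}.$$

Let $h=(1,0)$ and $v=(0,1)$.

**Lemma 3.1.** *For $M\in\mathcal M$, we have $\mathbb Rv\in\Lambda(M)$ iff $1\not\rightsquigarrow2$, and $\mathbb Rh\in\Lambda(M)$ iff $2\not\rightsquigarrow1$.*

*Proof of Lemma 3.1.* The axis $\mathbb Rv$ is a line of $M$ iff $B_{1k}\ne0=B_{2k}$ for some $k$. By (1), this says that some $k$ is an ancestor of $1$ but not of $2$. If $1\rightsquigarrow2$, transitivity excludes such a $k$. Otherwise $k=1$ qualifies. The second claim is symmetric. $\square$

## 4 Covering Lists

A **list** is a tuple $u=(u_1,\dots,u_m)$ of unit vectors in $\mathbb R^2$, with $m\ge1$. It **covers** $M$ if each line of $M$ contains an entry of $u$. For $S\subseteq\{1,\dots,m\}$, let $u_S=\sum_{l\in S}u_l$. For continuous $f:\mathbb R^2\to\mathbb C$, define

$$T_u(f)=\int_0^1\!\int_{\|x\|\le1}\Bigg|\prod_{|S|\text{ even}}f(x+tu_S)-\prod_{|S|\text{ odd}}f(x+tu_S)\Bigg|\,dx\,dt. \tag{2}$$

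For example, $T_{(h,v)}$ compares $f(x)f(x+th+tv)$ with $f(x+th)f(x+tv)$. These agree when $f$ is the characteristic function of an independent pair.

**Lemma 4.1.** *Let $\varphi$ be the characteristic function of $(X_1,X_2)$ in $M\in\mathcal M$. Then $T_u(\varphi)=0$ iff $u$ covers $M$.*

*Proof of Lemma 4.1.* Let $\varphi_k$ be the characteristic function of $e_k$. By independence,

$$\varphi(x)=\prod_k\varphi_k(b_k\cdot x).$$

Suppose that $u$ covers $M$. For each $k$ there is an $l$ with $b_k\cdot u_l=0$. Adding or removing $l$ pairs the even sets $S$ with the odd ones, and leaves $b_k\cdot(x+tu_S)$ unchanged. So each $\varphi_k$ contributes equally to the two products in (2), and $T_u(\varphi)=0$.

Conversely, suppose that $T_u(\varphi)=0$, but that some line $w^\perp\in\Lambda(M)$, with $\|w\|=1$, contains no entry of $u$. Near the origin, $\psi=\log|\varphi|^2$ and $\psi_k=\log|\varphi_k|^2$ are finite and continuous, and

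$$\psi(x)=\sum_k\psi_k(b_k\cdot x). \tag{3}$$

Write $\Delta_yf(x)=f(x+y)-f(x)$; these operators commute. The integrand in (2) is continuous, so the two products agree throughout the domain of integration. Taking logarithms of their squared moduli gives

$$\Delta_{tu_1}\cdots\Delta_{tu_m}\psi(x)=0\quad\text{for all sufficiently small }\|x\|\text{ and }t>0. \tag{4}$$

Applying a further difference preserves (4), on a smaller neighborhood. So we may append to $u$ a unit vector from each line of $M$ other than $w^\perp$. We keep the letter $m$ for the new length. All the numbers $r_l=w\cdot u_l$ are still nonzero.

Let $J$ be the nonempty set of indices $k$ for which $b_k=a_kw$ with $a_k\ne0$. If $k\notin J$, then $b_k\cdot u_l=0$ for some $l$, so $\Delta_{tu_l}$ annihilates the $k$-th term of (3). The remaining terms sum to $g(w\cdot x)$, where $g(s)=\sum_{k\in J}\psi_k(a_ks)$. Setting $x=sw$ in (4), we obtain, for some $\delta>0$,

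$$\Delta_{tr_1}\cdots\Delta_{tr_m}g(s)=0\qquad(|s|<\delta,\ 0<t<\delta).$$

Integrate this against a smooth function $\eta$ with compact support in $(-\delta,\delta)$, move the differences onto $\eta$, divide by $t^m$, and let $t\to0$. The result is $r_1\cdots r_m\int g\,\eta^{(m)}=0$. Thus the $m$-th weak derivative of the continuous function $g$ vanishes on $(-\delta,\delta)$, and $g$ is a polynomial there.

Near zero, $\exp g$ is the characteristic function of $\sum_{k\in J}a_k(e_k-e_k')$, where $\mathbf e'$ is an independent copy of $\mathbf e$. By Theorem 2.1 this sum is Gaussian. By Theorem 2.2, $e_k$ is Gaussian for each $k\in J$, contrary to the definition of a LiNGAM. $\square$

## 5 Causal Identifiability

The identifiability result of Salehkaleybar et al. [2020] follows at once.

**Theorem 5.1.** *If $M,M'\in\mathcal M$ give $(X_1,X_2)$ the same law, then they agree on whether $1\rightsquigarrow2$ and on whether $2\rightsquigarrow1$.*

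*Proof of Theorem 5.1.* By Lemma 4.1, the same lists cover $M$ and $M'$. A list consisting of one unit vector from each line of $M$ therefore covers $M'$, so $\Lambda(M')\subseteq\Lambda(M)$. By symmetry the two sets are equal. Now apply Lemma 3.1. $\square$

## 6 The Statistics of Latent Confounding

We begin with the obstacle to error control. An apparent cause may be only a very accurate measurement of a hidden cause, and may itself be slightly influenced by the apparent effect.

**Lemma 6.1.** *There are models $M_0\in\mathcal M^{1\rightsquigarrow2}$ and $M_1,M_2,\ldots\in\mathcal M^{2\rightsquigarrow1}$, all with uniformly distributed noise terms, such that $P_{M_n}^n(E)\le2P_{M_0}^n(E)$ for every $n\geq1$ and every measurable $E$.*

*Proof of Lemma 6.1.* Let $U_1,U_2,U_3$ be independent and uniform on $[-1,1]$. Let $M_0$ be the model

$$X_1=U_1,\qquad X_2=X_1+U_2.$$

For $n\ge1$, put $\epsilon=1/(6n)$, and let $M_n$ be the following model, in which $L$ is latent:

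$$L=(1-2\epsilon)U_1,\qquad X_2=L+U_2,\qquad X_1=(1-\epsilon)L+\epsilon X_2+\epsilon U_3.$$

If $p>2$, add the same isolated uniform variables $X_3,\dots,X_p$ to every model. All edge coefficients are positive, so the models are faithful. Every entry of $B$ is $0$, $\epsilon$ or $1$, so they belong to $\mathcal M$.

In $M_0$, the pair $(X_1,X_2-X_1)$ has density $1/4$ on the square $[-1,1]^2$. In $M_n$,

$$(X_1,\;X_2-X_1)=\big((1-2\epsilon)U_1+\epsilon U_2+\epsilon U_3,\;\;(1-\epsilon)U_2-\epsilon U_3\big).$$

This point lies in the same square. Given $U_3$, it is an affine image of $(U_1,U_2)$ with determinant $\rho=(1-2\epsilon)(1-\epsilon)\ge1-3\epsilon$. Its conditional density, and hence its density, is therefore at most $1/(4\rho)$. It follows that $P_{M_n}\le\rho^{-1}P_{M_0}$, and so $P^n_{M_n}\le\rho^{-n}P^n_{M_0}$. Finally, $\rho^n\ge1-3n\epsilon=1/2$. $\square$

To learn ancestry in the limit, we look for a shortest list that appears to cover the model, breaking ties in favor of lists that contain both axes.

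**Theorem 6.2.** *The question $\{\mathcal M^{1\rightsquigarrow2},\mathcal M^{1\circ2},\mathcal M^{2\rightsquigarrow1}\}$ has a consistent method.*

*Proof of Theorem 6.2.* For $m=1,2,\dots$ in turn, write down three labelled families of lists of length $m$, in this order:

1. the lists containing both $h$ and $v$, labelled $\mathcal M^{1\circ2}$;
2. the lists containing $h$, labelled $\mathcal M^{1\rightsquigarrow2}$;
3. the lists containing $v$, labelled $\mathcal M^{2\rightsquigarrow1}$.

Omit the first family for $m=1$, which is empty, and call the resulting sequence $K_1,K_2,\dots$. Each $K_q$ is compact and $T_u(f)$ is continuous in $u$, so we may define

$$D_q(f)=\min_{u\in K_q}T_u(f).$$

*The first zero has the correct label.* Let $M\in\mathcal M$ have $r$ lines, and let $\varphi$ be as in Lemma 4.1. By that lemma, $D_q(\varphi)=0$ iff some list in $K_q$ covers $M$. No list shorter than $r$ covers $M$, and a list of length $r$ does so iff it consists of one vector from each line. Hence a family of length $r$ contains a covering list iff the axes it prescribes are lines of $M$. By Lemma 3.1, both axes are lines of $M$ if $M\in\mathcal M^{1\circ2}$, only $\mathbb Rh$ is if $1\rightsquigarrow2$, and only $\mathbb Rv$ is if $2\rightsquigarrow1$. In each case there is a least $q^*$ with $D_{q^*}(\varphi)=0$, and $K_{q^*}$ is labelled with the true answer.

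*Each $D_q$ can be estimated.* Let $f,f'$ be continuous and bounded by one in modulus, and let $m$ be the length of the lists in $K_q$. For complex numbers in the closed unit disc, $|\prod z_S-\prod z'_S|\le\sum|z_S-z'_S|$. Applying this to the $2^m$ factors in (2), and translating $x$ in each resulting integral, gives

$$|D_q(f)-D_q(f')|\le\sup_{u\in K_q}|T_u(f)-T_u(f')|\le2^m\int_{\|x\|\le m+1}|f(x)-f'(x)|\,dx. \tag{5}$$

Let $Y_1,\dots,Y_n$ be the sampled values of $(X_1,X_2)$, and put $\hat\varphi_n(x)=\frac1n\sum_{s=1}^n\exp(\mathrm i\,x\cdot Y_s)$. The summands are independent, with modulus one and mean $\varphi(x)$, so $\mathbb E|\hat\varphi_n(x)-\varphi(x)|^2\le1/n$. By (5) and Cauchy–Schwarz,

$$\mathbb E\,|D_q(\hat\varphi_n)-D_q(\varphi)|\le C_q\,n^{-1/2},\qquad C_q=2^m\pi(m+1)^2. \tag{6}$$

*The method.* Take thresholds $\tau_n\in(n^{-1/4},2n^{-1/4})$. Let $\lambda_n$ output the label of $K_q$ for the least $q\le n$ with $D_q(\hat\varphi_n)<\tau_n$, and output $\mathcal M$ if there is no such $q$.

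By (5), each $D_q(\hat\varphi_n)$ is a continuous function of the sample, so $\lambda_n$ is measurable. Only countably many level sets of such a function can have positive Lebesgue measure. We may therefore choose $\tau_n$, independently of $M$, so that the sets $\{D_q(\hat\varphi_n)=\tau_n\}$, $q\le n$, are null. Outside their union $\lambda_n$ is locally constant, so the boundary requirement on methods is met.

*Consistency.* By (6) and Markov's inequality, with probability at least $1-n^{-1/4}\sum_{q\le q^*}C_q$ we have

$$|D_q(\hat\varphi_n)-D_q(\varphi)|<\tau_n\quad\text{for all }q\le q^*.$$

For all large $n$, we also have $n\ge q^*$ and $D_q(\varphi)>2\tau_n$ for every $q<q^*$. On the displayed event the method then selects $q^*$, and so outputs the true answer. $\square$

## 7 Main Result and Discussion

Putting the pieces together gives Theorem 7.1 of Genin [2021], now including the case $c=\infty$.

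**Theorem 7.1.** *Let $p\ge2$ and $c\in(1,\infty]$, and let $i,j$ be distinct observed indices. The question $\mathfrak Q=\{\mathcal M^{i\rightsquigarrow j},\mathcal M^{i\circ j},\mathcal M^{j\rightsquigarrow i}\}$ is identified and is decidable in the limit. It is not statistically decidable. Indeed, neither $\mathfrak Q$ nor the two-answer question $\{\mathcal M^{i\rightsquigarrow j},\mathcal M^{j\rightsquigarrow i}\}$ has an $\alpha$-decision procedure for any $\alpha<1$.*

*Proof of Theorem 7.1.* Take $(i,j)=(1,2)$. Identification is Theorem 5.1, and decidability in the limit is Theorem 6.2. Let $\lambda$ be consistent for either question. For the models of Lemma 6.1,

$$P^n_{M_n}(\lambda_n\ne\mathcal M^{1\rightsquigarrow2})\le2P^n_{M_0}(\lambda_n\ne\mathcal M^{1\rightsquigarrow2})\longrightarrow0.$$

Since $M_n\notin\mathcal M^{1\rightsquigarrow2}$ for $n\ge1$, the error probability $P^n_{M_n}(M_n\notin\lambda_n)$ tends to one. It therefore exceeds any $\alpha<1$ for large $n$. $\square$

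The last step is the familiar contiguity argument. It makes no use of the boundary requirement, so the negative result holds for all measurable procedures.

The example also bears on how decidability might be restored. Genin [2021, Section 7] suggests that it would probably suffice to forbid noise terms with a Gaussian component, meaning an independent, nondegenerate Gaussian summand. Assumptions of this kind are studied further by Genin and Mayo-Wilson [2024]. I have not been able to consult the text of that paper, and claim no priority for the following observation. The noise terms in Lemma 6.1 are bounded, so neither they nor their linear combinations have Gaussian components. That prohibition alone therefore does not restore decidability. Nor does any restriction on the noise distributions that admits all centered uniform laws.

On the other hand, Lemma 6.1 lets the scale of one noise term tend to zero, which Genin's example does not. It thus leaves untouched the question of what happens when Gaussian components are forbidden and the scale of the noise is also bounded below.
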